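\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic,fullpage,times}
\usepackage[numbers]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conj}{Conjecture}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ptw}{\text{\sc ptw}}
\newcommand{\ptr}{\text{\sc ptr}}
\newcommand{\rec}{\text{\sc rec}}
\newcommand{\lap}{\text{\sc lap}}
\newcommand{\ml}{\text{\sc ml}}

\begin{document}

\title{\bf Partition Tree Recall for Recurring Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coders for piecewise stationary sources pay to learn every segment afresh, even when its statistics have occurred before.
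This paper asks how much of that cost can be avoided in polynomial time.
We consider $k$ segments drawn from a pool of $m$ memoryless sources on an alphabet of size $A$.
Up to logarithmic factors, the standard redundancy guarantee is $kA$, while unlimited computation achieves $mA+k$.
We introduce Partition Tree Recall, a polynomial-time sequential coder with redundancy at most $mA+k\sqrt{A}$, up to logarithmic factors, on every individual sequence.
It needs no knowledge of $k$, $m$ or the change points.
Assuming the hypergraph planted clique conjecture, we show that no polynomial-time sequential coder can replace $\sqrt{A}$ by a smaller power of $A$, even in expectation and with known change points.
This holds whenever $k$ and $m$ are fixed powers of $A$ with $m\le k\le m^{2-\delta}$ for some $\delta>0$.
The upper bound extends, in expectation, to rapidly mixing Markov sources.
\end{abstract}

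\section{Introduction}

Non-stationary data often returns to regimes it has visited before.
An archive alternates between file types, a conversation revisits its topics, and an agent meets the same tasks many times.
A good coder should pay once to learn each regime, and much less to recognize it afterwards.

The standard methods for piecewise stationary sources do not try to do this.
The transition diagram of Willems \citep{willems96}, its refinements \citep{shamir99,gyorgy12} and Partition Tree Weighting (\ptw) \citep{veness13} all start a new copy of a base model on each segment.
For memoryless sources on $A$ symbols, their guarantees therefore charge on the order of $A$ nats per segment, up to logarithmic factors.\footnote{Code lengths are in nats. The notation $\tilde O$ hides powers of $\ln(nA)$, where $n$ is the sequence length. Constants in $O(\cdot)$ are absolute, except in Section~\ref{sec:lower}.}
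When $A$ is large, this is far more than the cost of describing the change points.

Tracking a small recurring pool was solved for finitely many experts by Bousquet and Warmuth \citep{bousquet02}; see also \citep{koolen12}.
Their method keeps a weight for every expert, so running it on a grid of memoryless sources takes time exponential in $A$.
The Forget-me-not Process \citep{milan16} equips \ptw\ with a store of previously trained models.
It performs well in experiments, but its guarantee still charges for each segment separately.
Recurring pools have also been studied for kernel classifiers \citep{herbster20}, in online convex optimization \citep{assos26} and for a scalar mean \citep{gafni26}.
We know of no earlier polynomial-time coder whose cost per recurrence is sublinear in $A$ and polylogarithmic in $n$.

In this paper we show that the cost of a recurrence can be reduced to about $\sqrt{A}$.
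For $k$ segments and a pool of $m$ memoryless sources, our Partition Tree Recall (\ptr) technique has redundancy $\tilde O(mA+k\sqrt A)$ on every sequence (Theorem~\ref{thm:main}).
It never clusters the segments.
Instead, each node of the partition tree learns a convex combination of the histograms of the earlier nodes at its depth.
We also show, under the hypergraph planted clique conjecture, that the exponent $1/2$ is the best possible for polynomial-time sequential coders when $k$ and $m$ are powers of $A$ with $m\le k\le m^{2-\delta}$ (Theorem~\ref{thm:lower}).
The obstacle is purely computational, since with unlimited time a recurrence costs only $\ln(nm)$ nats.

Two results from batch statistics are closest in spirit.
Blanchard, Fermanian and Marienwald \citep{blanchard24} estimate many high-dimensional means by convex combinations of empirical means, with gains governed by the square root of the dimension.
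Even, Giraud and Verzelen \citep{even24} prove low-degree lower bounds for Gaussian clustering in which the same square root appears.
Both assume random data in groups with known boundaries.
Our upper bound has to handle arbitrary sequences, unknown boundaries and an unbounded loss.

\section{Background}

Let $\cX$ be an alphabet of size $A\ge2$ and let $n\ge2$ be the sequence length.
We write $x_{a:b}$ for $x_a\ldots x_b$ and $x_{<t}$ for $x_{1:t-1}$, ignoring indices past the end of the data.
Throughout,
\[
d:=\lceil\log_2 n\rceil,\qquad \Lambda:=\ln(4nA),\qquad \eta:=\frac{1}{2\sqrt A}.
\]

\paragraph{Coders and Redundancy.}
A sequential coder $Q$ specifies a distribution $Q(\cdot\,|\,x_{<t})$ on $\cX$ for each history, and $Q(x_{1:n}):=\prod_t Q(x_t|x_{<t})$.
It runs in polynomial time if this distribution can be computed in time polynomial in $n$ and $A$.
Its redundancy with respect to a source $\mu$ is $\ln\mu(x_{1:n})-\ln Q(x_{1:n})$.
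The expected redundancy is the mean of this quantity under $\mu$.

\paragraph{Memoryless Sources.}
A distribution $\theta$ on $\cX$ gives a string $z\in\cX^L$ the probability $\theta(z):=\prod_t\theta(z_t)$.
Let $N(x)$ count the occurrences of $x$ in $z$, and put $\ml(z):=\prod_x (N(x)/L)^{N(x)}$.
For $y,\lambda\ge0$ define
\[
D(y\|\lambda):=y\ln(y/\lambda)-y+\lambda\ \ge 0,
\]
with $D(0\|\lambda)=\lambda$ and $D(y\|0)=\infty$ for $y>0$. Then
\begin{equation}\label{eq:ml}
\ln\theta(z)=\ln\ml(z)-\sum_x D\bigl(N(x)\,\|\,L\theta(x)\bigr).
\end{equation}
The Laplace (add-one) estimator $\lap$ is uniform over count vectors, and uniform over the strings with given counts.
There are at most $(L+1)^A$ count vectors, and at most $1/\ml(z)$ strings with the counts of $z$.
Hence, for $L\le n$,
\begin{equation}\label{eq:lap}
\ln\ml(z)-\ln\lap(z)\le A\Lambda .
\end{equation}

\paragraph{Partition Trees.}
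The nodes of the partition tree are the intervals obtained from $\{1,\dots,2^d\}$ by repeated halving.
Let $\cC_d$ be the set of partitions of $\{1,\dots,2^d\}$ into nodes.
Each $\cP\in\cC_d$ is the set of leaves of a subtree, and $\Gamma_d(\cP)$ counts the nodes of that subtree at depth less than $d$.
The weights $2^{-\Gamma_d(\cP)}$ sum to one, and form the \ptw\ prior \citep{veness13}.
We call a node \emph{complete} if all of its indices lie within the data.

\section{Partition Tree Recall}

Suppose that several earlier nodes of length $L$ were generated by the same source as the current node.
We would like to predict with their pooled histogram, but there are exponentially many subsets of nodes to consider.
However, every pooled histogram lies in the convex hull of at most $n$ individual histograms.
Competing with a point of this hull by multiplicative updates at rate $\eta$ costs about $(\ln n)/\eta$, plus $\eta$ times a variance term.
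For well-behaved histograms the variance term is about $A$, whatever the value of $L$, so the total is about $\sqrt A$.
Most of the work below goes into making this argument valid for arbitrary data.

\subsection{Model Class}

\begin{defn}
The class $\cM(k,m)$ consists of the sources $\mu(x_{1:n})=\prod_{t}\theta_t(x_t)$ for which the sequence of distributions $\theta_1,\dots,\theta_n$ changes at most $k-1$ times and takes at most $m$ distinct values.
The set of these values is called the pool.
\end{defn}

We first record what can be done without any limit on computation.

\begin{proposition}\label{prop:info}
Some coder has redundancy at most $mA\Lambda+k\ln(nm)$ on every sequence, with respect to every $\mu\in\cM(k,m)$.
If $m\le k$ and $n\ge m\lfloor A/2\rfloor$, every coder has expected redundancy $\Omega(mA)$ for some $\mu\in\cM(k,m)$.
\end{proposition}
\begin{proof}
There are at most $(nm)^k$ ways to form at most $k$ segments and label them from $\{1,\dots,m\}$.
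Mix over them uniformly, using one Laplace estimator per label, and apply Equation~\ref{eq:lap}.

For the lower bound, let $\ell=\lfloor A/2\rfloor$.
Take $m$ segments of length at least $\ell$, each uniform on an independent random $\ell$-subset of $\cX$.
The average redundancy is minimized by the Bayes mixture.
This mixture gives probability $1/\ell$ to each symbol already seen in the segment, and at most $1/(2\ell)$ to any other symbol.
Each of the first $\lceil \ell/2\rceil$ symbols of a segment is new with probability at least $1/2$, so it contributes at least $\frac12\ln2$.
All other contributions are non-negative.
\end{proof}

\subsection{Coding Distribution}

Fix a node of length $L$ and write $z=z_{1:L}$ for its data.
Let $q_1,\dots,q_K$ be the empirical distributions of the earlier nodes at the same depth, and let $q_0$ be uniform.
Note that $K+1\le n$.
Starting from $v_{1,i}=1/(K+1)$, define
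\begin{equation}\label{eq:soft}
p_t:=\sum_{i=0}^K v_{t,i}\,q_i,\qquad
v_{t+1,i}:=v_{t,i}\Bigl(1-\eta+\eta\,\frac{q_i(z_t)}{p_t(z_t)}\Bigr).
\end{equation}
This is the Soft-Bayes update of Orseau, Lattimore and Legg \citep{orseau17}, a form of the Prod algorithm \citep{cesabianchi07}.
Each $v_t$ is a strictly positive probability vector.

The update reacts slowly to a symbol that is much more frequent than before.
We therefore give each symbol $x$ an escape mass $\eps_x\in\{0,1,\frac12,\dots,2^{-d}\}$.
The masses are a priori independent, with $\pi(0)=A/(A+1)$ and $\pi(\eps)=1/((A+1)(d+1))$ for the other values.
Writing $|\eps|=\sum_x\eps_x$, put
\begin{equation}\label{eq:Z}
Z(z_{1:t}):=\sum_{(\eps_x)_{x\in\cX}}\ \prod_{x}\pi(\eps_x)\ \prod_{s=1}^t e^{-|\eps|}\bigl(p_s(z_s)+\eps_{z_s}\bigr).
\end{equation}
The \emph{recall model} is defined by $\rec(x|z_{<t})\propto Z(z_{<t}x)$.
Since $e^{-|\eps|}(1+|\eps|)\le1$, we have $\sum_xZ(z_{<t}x)\le Z(z_{<t})$, and so $\rec(z)\ge Z(z)$.

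The base model of the node is $\rho:=\frac12\lap+\frac12\rec$.
It depends on the node and on the preceding data, which we usually leave implicit.
Finally,
\begin{equation}\label{eq:ptr}
\ptr(x_{1:n}):=\sum_{\cP\in\cC_d}2^{-\Gamma_d(\cP)}\prod_{(a,b)\in\cP}\rho(x_{a:b}\,|\,x_{<a}).
\end{equation}
Each product is a sequential coder, and therefore so is the mixture.

\subsection{Algorithm}

The sum in Equation~\ref{eq:Z} factorizes over the symbols, which gives Algorithm~\ref{alg:rec}.
At line 6 we have $Z(z_{<t}x)=(p(x)+\bar\eps(x))\prod_{x'}\sum_\eps u_{x',\eps}$, so the output is $\rec(\cdot\,|z_{<t})$.

\begin{algorithm}[t]
\caption{{\sc Recall model at one node}}\label{alg:rec}
\begin{algorithmic}[1]
\REQUIRE The distributions $q_0,\dots,q_K$
\STATE $v_i\leftarrow 1/(K+1)$ for all $i$; \ $u_{x,\eps}\leftarrow\pi(\eps)$ for all $x,\eps$
\FOR{$t=1$ to $L$}
\STATE $p\leftarrow\sum_i v_iq_i$
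\STATE $u_{x,\eps}\leftarrow e^{-\eps}u_{x,\eps}$ for all $x,\eps$
\STATE $\bar\eps(x)\leftarrow\sum_\eps\eps\,u_{x,\eps}\big/\sum_\eps u_{x,\eps}$ for all $x$
\STATE output the distribution proportional to $p+\bar\eps$, and read $z_t$
\STATE $u_{z_t,\eps}\leftarrow(p(z_t)+\eps)\,u_{z_t,\eps}$ for all $\eps$
\STATE $v_i\leftarrow v_i\,(1-\eta+\eta\,q_i(z_t)/p(z_t))$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The base model of a node does not depend on how the past is partitioned.
Equation~\ref{eq:ptr} is therefore the value at the root of the usual \ptw\ recursion \citep[Lemma 1]{veness13}: a node of length one has value $\rho$, and any other node has value $\frac12\rho$ plus half the product of its children's values.
Only $d+1$ nodes are active at a time, and the histograms at one depth have at most $n$ non-zero entries in total.
The full predictive distribution thus takes $O(n\log n+A\log^2n)$ arithmetic operations per symbol.

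Floating point numbers with $O(\Lambda)$ significant bits suffice, if $v$ is renormalized after each step.
The analysis uses the update only through Equation~\ref{eq:prod} below, which then holds up to an inverse polynomial error.
Everything else is computed from the $p_t$ by sums, products and quotients of non-negative numbers, with relative errors that accumulate only polynomially.

\subsection{Theoretical Properties}

Our first result bounds the loss of the recall model on one node.
It lets the analysis discard part of the earlier counts, and route any chosen symbols through the escape masses.
The algorithm does not need to know these choices.

\begin{lem}\label{lem:node}
Consider a complete node with data $z$ and counts $N$.
Let $w$ be a probability vector on some earlier nodes at the same depth, whose counts are $N_i$.
For each symbol $x$, choose numbers $0\le y_i(x)\le N_i(x)$.
Let $\nu(x)$ and $\sigma^2(x)$ be their mean and variance under $w$, and let $M(x):=\sum_iw_iN_i(x)$.
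Let $G$ be any set of symbols $x$ that satisfy $\nu(x)>0$ and $\eta\,y_i(x)\le\nu(x)$ for all $i$.
Then
\[
\ln\ml(z)-\ln\rec(z)\le 1+\frac{\ln n}{\eta}+\sum_x\bigl(M(x)-\nu(x)+c(x)\bigr),
\]
where, omitting the argument $x$,
\[
c:=\begin{cases}
D(N\|\nu)+2\eta N\sigma^2/\nu^2 & \text{if } x\in G,\\
3N+\nu+\Lambda\,\mathbf 1[N>0] & \text{if } x\notin G.
\end{cases}
\]
\end{lem}
\begin{proof}
Every weight in Equation~\ref{eq:soft} starts at $1/n$ or more and ends at $1$ or less. Averaging over $w$,
\begin{equation}\label{eq:prod}
\sum_{t=1}^L\sum_iw_i\ln\Bigl(1-\eta+\eta\,\frac{q_i(z_t)}{p_t(z_t)}\Bigr)\le\ln n .
\end{equation}
If $z_t\notin G$, the inner sum is at least $\ln(1-\eta)\ge-2\eta$.
If $z_t=x\in G$, put $f_i=y_i(x)/\nu(x)$ and $\zeta=\nu(x)/(Lp_t(x))$.
Then $q_i(x)/p_t(x)\ge f_i\zeta$ and $\eta f_i\le1$.
Jensen's inequality with weights $\eta f_i$ and $1-\eta f_i$, followed by $\ln a\le a-1$, gives
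\begin{align*}
\ln(1-\eta+\eta f_i\zeta)
&\ge\eta f_i\ln\zeta-(1-\eta f_i)\ln\frac{1-\eta f_i}{1-\eta}\\
&\ge\eta f_i\ln\zeta-\eta(1-f_i)-\frac{\eta^2(1-f_i)^2}{1-\eta}.
\end{align*}
Since $\sum_iw_if_i=1$, the inner sum is at least $\eta\ln\zeta-2\eta^2\sigma^2/\nu^2$.
Substituting into Equation~\ref{eq:prod},
\begin{equation}\label{eq:G}
-\sum_{t:\,z_t\in G}\ln p_t(z_t)\le\frac{\ln n}{\eta}+\sum_{x\in G}N\Bigl(\ln\frac L\nu+\frac{2\eta\sigma^2}{\nu^2}\Bigr)+2\sum_{x\notin G}N .
\end{equation}

Now keep one term of Equation~\ref{eq:Z}.
If $x\notin G$ and $N(x)>0$, let $\eps_x$ be the power of two in $[N(x)/L,\,2N(x)/L)$.
Otherwise let $\eps_x=0$.
The zero masses together have prior probability at least $1/e$, and each non-zero mass has prior probability at least $e^{-\Lambda}$. Hence
\[
-\ln\rec(z)\le1-\sum_{t:\,z_t\in G}\ln p_t(z_t)+\sum_{x\notin G,\ N>0}\Bigl(\Lambda+2N+N\ln\frac LN\Bigr).
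\]
Apply Equation~\ref{eq:G} and add $\ln\ml(z)=\sum_xN\ln(N/L)$ to both sides.
The claim follows on adding $\sum_x(M-\nu)+\sum_x(\nu-N)=0$ to the right-hand side.
\end{proof}

The next lemma is the main step.
It shows that on any collection of nodes of one depth, the base models jointly pay for the parameters of a source only once, up to logarithmic factors.

\begin{lem}\label{lem:source}
For any distribution $\theta$, and any $r$ distinct complete nodes of the same depth with data $z^1,\dots,z^r$,
\[
\sum_{j=1}^r\bigl(\ln\theta(z^j)-\ln\rho(z^j)\bigr)\le O\bigl(A\Lambda^4+r\sqrt A\,\Lambda^2\bigr).
\]
\end{lem}

The proof is in Appendix~\ref{sec:proofs}.
Its main difficulty is a \emph{burst}, meaning a count far above the value predicted by $\theta$.
A burst would inflate the variance term at all later nodes, so we discard it from the $y_i$.
We then show that the escape masses save enough at the burst itself to pay for the probability wasted later.

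\begin{thm}\label{thm:main}
For all $k$ and $m$, all $\mu\in\cM(k,m)$, all $n'\le n$ and all $x_{1:n'}\in\cX^{n'}$,
\[
\ln\mu(x_{1:n'})-\ln\ptr(x_{1:n'})\le O\bigl(mA\Lambda^5+k\sqrt A\,\Lambda^3\bigr).
\]
\end{thm}
\begin{proof}
Restrict the segments of $\mu$ to $\{1,\dots,n'\}$, and regard any remaining indices up to $2^d$ as one more segment.
Starting from the root, split a node whenever it meets two segments.
At most $k$ nodes are split at each depth.
The resulting $\cP\in\cC_d$ therefore has $|\cP|\le kd+1$ and $\Gamma_d(\cP)\le2kd+1$.
Each node of $\cP$ either contains no data, or is complete and lies within one segment of $\mu$.

Keep only $\cP$ in Equation~\ref{eq:ptr}, at a cost of $\Gamma_d(\cP)\ln2$.
Group its complete nodes by depth and by pool member, which gives at most $m(d+1)$ groups.
Applying Lemma~\ref{lem:source} to each group and using $d=O(\Lambda)$ finishes the proof.
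\end{proof}

The same partition and Equation~\ref{eq:lap} also give the bound $O(kA\Lambda^2)$, so little is lost when no source recurs.

\paragraph{Unknown sequence length.}
If $n$ is not known, run \ptr\ separately on consecutive blocks of lengths $2,4,8,\dots$.
There are $O(\log n)$ blocks, and together they contain $k+O(\log n)$ segments.
Theorem~\ref{thm:main} then gives redundancy $O(mA\Lambda^6+k\sqrt A\,\Lambda^3)$.

\subsection{A Computational Lower Bound}\label{sec:lower}

By Proposition~\ref{prop:info}, any obstacle to removing the factor $\sqrt A$ must be computational.
We use an established assumption from average-case complexity \citep{zhang18,luo20,brennan20}, in a weak form.

\begin{conj}[Hypergraph planted clique]\label{conj:hpc}
Fix $h\ge3$ and $0<\delta<\frac12$.
Consider a random $h$-uniform hypergraph on $V$ vertices, in which each edge is present independently with probability $\frac12$.
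Consider also the same hypergraph after adding all edges inside a uniformly random set of $\lfloor V^{1/2-\delta}\rfloor$ vertices.
No randomized polynomial-time algorithm distinguishes the two with error probabilities tending to zero as $V\to\infty$.
\end{conj}

\begin{thm}\label{thm:lower}
Assume Conjecture~\ref{conj:hpc}.
Fix $0<\beta\le\alpha<2\beta$ and $\gamma<\frac12$, and let
\[
k=\lfloor A^\alpha\rfloor,\qquad m=\lfloor A^\beta\rfloor,\qquad \ell=\lfloor A/2\rfloor,\qquad n=k\ell .
\]
No polynomial-time sequential coder has expected redundancy at most $kA^\gamma$ for all $\mu\in\cM(k,m)$ and all large $A$.
This remains true if the source is known to be stationary on each consecutive block of $\ell$ symbols.
\end{thm}
\begin{proof}
Suppose that $Q$ is such a coder.
We turn a planted clique into one member of a pool, and hide it among decoys with the same distribution.

\emph{From a hypergraph to a matrix.}
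Since $\alpha-\beta<\alpha/2$, we can choose integers $i,j\ge2$ and $\delta\in(0,\frac12)$ such that
\[
i/j<\alpha,\qquad (i/j)(\tfrac12-\delta)>\alpha-\beta,\qquad \tfrac12-\delta>\gamma .
\]
Let $h=i+j$.
Given an $h$-uniform hypergraph, take $h$ disjoint sets of $U=\lfloor V/h\rfloor$ vertices.
Form a binary matrix with rows indexed by the product of the first $i$ sets, and columns indexed by the product of the other $j$.
An entry is $1$ if the corresponding edge is present.
There are $A:=U^j$ columns and $k_0:=U^i=o(k)$ rows, which we call \emph{original}.

Without a clique, all entries are independent fair bits.
With a clique, the same holds except for a block of ones with $r$ rows and $s$ columns.
With probability $1-o(1)$, each of the $h$ sets receives a constant fraction of the clique, and then
\begin{equation}\label{eq:sizes}
r=\Theta\bigl(A^{(i/j)(1/2-\delta)}\bigr),\qquad s=\Theta\bigl(A^{1/2-\delta}\bigr).
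\end{equation}

\emph{The test.}
For every guess $1\le r\le k_0$ and $1\le s\le A/10$, perform the following trial.
\begin{enumerate}
\item Permute the columns uniformly at random. Let $c=\lfloor k/(2r)\rfloor$, and append $c-1$ independent decoy groups of $r$ rows. Each group has ones on its own uniformly random $s$-set of columns, and fair bits elsewhere. Append rows of fair bits until there are $k$ rows, and shuffle the rows.
\item Identify the columns with $\cX$. Replace each $1$ by the count $0$, and each $0$ by an independent Poisson$(\ln2)$ count conditioned to be positive. For each row, list the symbols with these multiplicities in random order, and keep the first $\ell$. Abandon the trial if some list is too short.
\item Run $Q$ on the concatenation of the $k$ blocks. The \emph{gain} of a block $z$ is $\ln\bigl(A^\ell Q(z\,|\,\text{earlier blocks})\bigr)$.
\end{enumerate}
Report a clique if, in some trial, an original row has gain at least $2\ln(k_0A)$.
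The test takes polynomial time, since the sampling can be done with exponentially small error.

A Poisson$(\ln2)$ variable is zero with probability $\frac12$, so Step 2 maps a fair bit to a Poisson$(\ln 2)$ count.
Given the list lengths, a row of fair bits therefore becomes an i.i.d.\ uniform block.
A row with ones planted on a set $S$ becomes an i.i.d.\ block that is uniform on $\cX\setminus S$.
Each list length is Poisson with mean at least $0.9A\ln2>0.6A$, so a trial is abandoned with probability at most $ke^{-\Omega(A)}$.
Below we condition on this not happening in the trial considered.

\emph{No clique.}
The block of an original row is uniform given the earlier blocks, so the exponential of its gain has mean one.
There are $k_0$ such rows and at most $k_0A$ trials.
By Markov's inequality and a union bound, the test errs with probability at most $1/A$.

\emph{A planted clique.}
Condition on values of $r$ and $s$ that satisfy Equation~\ref{eq:sizes}, and consider the trial that guesses them.
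Given the planted sets and the row order, the data comes from a source with a pool of size at most $c+1=o(A^\beta)$.
This source lies in $\cM(k,m)$.
The expected redundancies of its blocks are non-negative, and their sum is at most $kA^\gamma$.

The $c$ planted groups, one from the clique and $c-1$ decoys, are exchangeable, and together they contain $cr\ge k/4$ rows.
Hence the redundancy $R$ on the block of a uniformly chosen row of the clique's group satisfies $\E R\le4A^\gamma$.
Also $\E\max(-R,0)\le\E e^{-R}\le1$. Therefore
\[
\Pr(R\ge s/6)\le 6(4A^\gamma+1)/s=o(1).
\]
The gain of this block is $\ell\ln\frac{A}{A-s}-R\ge s/3-R$.
It thus exceeds $s/6\ge2\ln(k_0A)$ with probability $1-o(1)$.
Both error probabilities tend to zero, which contradicts Conjecture~\ref{conj:hpc}.
\end{proof}

Under the conjecture, Proposition~\ref{prop:info} and Theorems~\ref{thm:main} and~\ref{thm:lower} determine the answer throughout this range of parameters.
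The best exponent of $A$ in the redundancy of a polynomial-time sequential coder is
\[
\max\{\beta+1,\ \alpha+\tfrac12\},
\]
for both expected and worst-case redundancy.
For example, let $k=A^2$ and $m=A^{1.1}$.
Up to logarithmic factors, restarting guarantees $A^3$, \ptr\ guarantees $A^{2.5}$, and unlimited computation achieves $A^{2.1}$.

\section{Applications}

\paragraph{Recurring Markov Sources.}
Large parameter counts also arise on small alphabets, through long contexts.
Fix an order $o$ and an initial context.
Let $s_t:=x_{t-o:t-1}\in\cS:=\cX^o$, and put $B:=|\cS|A$.
Suppose that $x_t$ is drawn from $\theta_t(\cdot\,|s_t)$, where the kernels $\theta_t$ form at most $k$ segments and take at most $m$ values.
As in \citep{veness13}, contexts carry over between segments.

We say that a kernel $\theta$ \emph{mixes in time} $\tau\ge1$ if there is a distribution $\phi_\theta$ on $\cS$ with the following property.
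From any starting state, the probability of each state $s$ after $\tau$ steps is at most $\phi_\theta(s)+1/(n|\cS|)$.
For an ergodic chain, this holds with $\tau$ equal to the usual mixing time multiplied by $O(\ln(nB))$.

Split the time indices by their residue modulo $\tau+1$.
On each class, run a copy of \ptr\ on the pairs $(s_t,x_t)$, viewed as symbols from an alphabet of size $B$.
Let $Q_t$ be the distribution on pairs issued at time $t$.
We code $x_t$ with the conditional distribution $Q_t(\cdot\,|s_t)$.

\begin{corollary}
If every kernel in the pool mixes in time $\tau$, this coder has expected redundancy
\[
O\bigl(\tau\,mB\ln^5(nB)+\tau\,k\sqrt B\,\ln^3(nB)\bigr).
\]
It runs in time polynomial in $n$ and $B$.
\end{corollary}
\begin{proof}
Call $t$ \emph{settled} if $t-\tau,\dots,t$ lie in one segment.
At most $k\tau$ times are not settled.
Let $\psi_\theta(s):=\bigl(\phi_\theta(s)+1/(n|\cS|)\bigr)/(1+1/n)$.
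Define a distribution on pairs by $P_t(s,x):=\psi_{\theta_t}(s)\theta_t(x|s)$ if $t$ is settled, and $P_t:=1/B$ otherwise.

Along each residue class, the $P_t$ form at most $2k$ segments and take at most $m+1$ values.
Since Theorem~\ref{thm:main} holds for every sequence, it bounds $\sum_t\ln(P_t/Q_t)(s_t,x_t)$ by the claimed expression.
It remains to compare each term of this sum with $\ln\bigl(\theta_t(x_t|s_t)/Q_t(x_t|s_t)\bigr)$.

At an unsettled time, the latter is larger by at most $\ln B$.
At a settled time, the difference is $\ln\bigl(Q_t(s_t)/\psi_{\theta_t}(s_t)\bigr)$, where $Q_t(s)$ denotes the marginal.
Now $Q_t$ is determined by $x_{<t-\tau}$, and $\Pr(s_t=s\,|\,x_{<t-\tau})\le(1+1/n)\psi_{\theta_t}(s)$.
By Jensen's inequality, the expected difference is at most $1/n$.
The total correction is at most $1+k\tau\ln B$.
\end{proof}

Thus, for rapidly mixing sources, a recurrence again costs about the square root of the number of parameters.

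\section{Extensions and Future Work}

Theorem~\ref{thm:lower} does not cover small pools with $k\ge m^2$, where spectral methods might improve on $\sqrt A$.
It also concerns sequential coders only, because the reduction needs a code length for each block.
We do not know whether the mixing assumption can be removed for Markov sources.
Finally, \ptr\ takes roughly quadratic total time, like the full transition diagram.
It would be valuable to obtain the same redundancy at a cost closer to that of \ptw, and to reduce the logarithmic factors, which we have not optimized.

\section{Conclusion}

Partition Tree Recall lets each node of a partition tree learn from the histograms of its predecessors.
For memoryless sources on $A$ symbols, this lowers the guaranteed cost of a recurring segment from $\tilde O(A)$ to $\tilde O(\sqrt A)$ on every sequence, after a one-time cost of $\tilde O(A)$ per source.
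For large pools, the hypergraph planted clique conjecture implies that no polynomial-time sequential coder achieves a smaller exponent.

\appendix
\section{Supplementary Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
Let $\kappa:=e^8$, and let $C$ denote an absolute constant that may change from line to line.
If $\eta>1/(4\kappa)$, then $A$ is bounded by a constant and the claim follows from Equation~\ref{eq:lap}.
So assume $\eta\le1/(4\kappa)$.

\paragraph{Step 1: reduction to typical nodes.}
Let $L$ be the common length of the nodes and $N_j$ their counts.
Put $\lambda(x):=L\theta(x)$ and $D_j(x):=D(N_j(x)\|\lambda(x))$.
If $\sum_xD_j(x)>A\Lambda$, then by Equations~\ref{eq:ml} and~\ref{eq:lap} node $j$ contributes at most $\ln2$.
We remove such nodes, and renumber the others $1,\dots,r$ in time order. Thus
\begin{equation}\label{eq:typical}
\sum_xD_j(x)\le A\Lambda\qquad\text{for all } j.
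\end{equation}
Node 1 contributes at most $A\Lambda+\ln2$, again by Equation~\ref{eq:lap}.

\paragraph{Step 2: the choices in Lemma~\ref{lem:node}.}
Fix a symbol $x$ and omit it from the notation.
Let $T:=\kappa(\lambda+\Lambda)$, and call $j$ a \emph{burst} if $N_j>T$.
Put $y_j:=\lambda$ at a burst, and $y_j:=N_j$ otherwise.
Then $0\le y_j\le\min(N_j,T)$ and $D(y_j\|\lambda)\le D_j$.

We average with linearly increasing weights, a device familiar from stochastic optimization \citep{lacoste12}.
Here it keeps the total future weight of each node bounded. Let
\[
W_j:=\frac{j(j+1)}2,\qquad S_j:=\sum_{i\le j}i\,y_i,\qquad \nu_j:=\frac{S_j}{W_j}\le T .
\]
Under the weights $(i/W_j)_{i\le j}$, let $\sigma_j^2$ be the variance of the $y_i$, and let $M_j$ and $\bar D_j$ be the means of the $N_i$ and the $D_i$.
Note that $\nu_j-\nu_{j-1}=\frac{2}{j+1}(y_j-\nu_{j-1})$.

For each $j\ge2$, apply Lemma~\ref{lem:node} with $w_i=i/W_{j-1}$ for $i<j$.
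Place $x$ in $G$ exactly when $j$ is not a burst and $\nu_{j-1}\ge\eta T$.
This is allowed because $y_i\le T$.
Let $c_j$ be the resulting value of $c(x)$.
By Equation~\ref{eq:ml} and $\rho\ge\frac12\rec$, nodes $2,\dots,r$ contribute at most
\begin{equation}\label{eq:total}
r\Bigl(2+\frac{\ln n}\eta\Bigr)+\sum_xE(x),\qquad\text{where}\quad E:=\sum_{j=2}^r\bigl(M_{j-1}-\nu_{j-1}+c_j-D_j\bigr).
\end{equation}
If $\lambda=0$, then all $N_j$ vanish by Equation~\ref{eq:typical}, and $E=0$.
Assume from now on that $\lambda>0$.

\paragraph{Step 3: telescoping, and paying for bursts.}
Expanding the definition of $D$ gives
\[
W_{j-1}D(\nu_{j-1}\|\lambda)+jD(y_j\|\lambda)=W_jD(\nu_j\|\lambda)+W_{j-1}D(\nu_{j-1}\|\nu_j)+jD(y_j\|\nu_j).
\]
Dividing by $j$ and dropping a non-negative term,
\[
D(y_j\|\nu_j)-D(y_j\|\lambda)\le\tfrac{j-1}2D(\nu_{j-1}\|\lambda)-\tfrac{j+1}2D(\nu_j\|\lambda).
\]
These terms sum over $j\ge2$ to at most $D_1/2$.
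Next, since $\sum_{j\ge i}i/W_j=2$,
\[
\sum_j(M_j-\nu_j)\le2\sum_{\text{bursts } i}N_i .
\]
At a burst, $D_j\ge N_j(\ln\kappa-1)=7N_j$.
If $j\ge2$ is a burst, then $c_j\le3N_j+T+\Lambda\le5N_j$, so
\[
c_j-D_j\le-2N_j\le-2N_j+D(y_j\|\nu_j)-D(y_j\|\lambda),
\]
where we used $y_j=\lambda$.
If $j=1$ is a burst, then $2N_1\le D_1/2$.
At every other index, $D_j=D(y_j\|\lambda)$.
Combining these facts,
\begin{equation}\label{eq:F}
E\le D_1+\sum_{j\ge2\text{ not a burst}}F_j,\qquad\text{where}\quad F_j:=c_j-D(y_j\|\nu_j).
\end{equation}

Call the symbol \emph{light} if $\lambda<\Lambda$, and \emph{heavy} otherwise.
For a light symbol, put $J:=r$.
For a heavy symbol, let $J$ be the largest $j\le r$ with $\nu_j<\lambda/2$, or $0$ if there is none.
An index in the sum in Equation~\ref{eq:F} is \emph{early} if $j\le J+1$, and \emph{late} otherwise.

\paragraph{Step 4: late indices.}
Here the symbol is heavy and $\nu_{j-1}\ge\lambda/2\ge T/(4\kappa)\ge\eta T$, so $x\in G$.
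Whenever $x\in G$,
\begin{equation}\label{eq:FG}
F_j=y_j\ln\frac{\nu_j}{\nu_{j-1}}+\nu_{j-1}-\nu_j+\frac{2\eta\,y_j\sigma_{j-1}^2}{\nu_{j-1}^2}.
\end{equation}
By $\ln a\le a-1$, the first three terms total at most $\frac2{j+1}(y_j-\nu_{j-1})^2/\nu_{j-1}$.
The second derivative of $D(\cdot\|\lambda)$ is at least $1/T$ on $(0,T]$, so $(y_i-\lambda)^2\le2TD_i$ for all $i$.
Averaging gives $\sigma_{j-1}^2+(\nu_{j-1}-\lambda)^2\le2T\bar D_{j-1}$.
Since $y_j\le T\le4\kappa\nu_{j-1}$, we obtain
\[
F_j\le C\Bigl(\frac1j+\eta\Bigr)(D_j+\bar D_{j-1}).
\]
By Equation~\ref{eq:typical}, the late indices of all symbols together contribute at most $CA\Lambda(\Lambda+\eta r)$.

\paragraph{Step 5: early indices.}
There are none if $J=0$. For $J\ge1$ we show that
\begin{equation}\label{eq:early}
\sum_{j\text{ early}}F_j\le C\Lambda T(\Lambda+\eta J).
\end{equation}

First consider the early $j$ with $\nu_{j-1}<\eta T$.
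Here $x\notin G$ and $y_j=N_j$ is an integer, so $F_j\le c_j\le4\Lambda y_j+\eta T$.
Among such indices in a range $[2^g,2^{g+1})$, let $j^*$ be the last.
The others have total count at most $S_{j^*-1}/2^g\le\eta TW_{j^*-1}/2^g\le2^{g+1}\eta T$, and $y_{j^*}\le T$.
Summing over the ranges with $2^g\le J+1$, the total count is at most $CT(\eta J+\Lambda)$.
These indices therefore respect the bound in Equation~\ref{eq:early}.

Now consider the early $j$ with $\nu_{j-1}\ge\eta T$, to which Equation~\ref{eq:FG} applies.
Put $b_j:=\ln(S_j/S_{j-1})\ge0$.
The sequence $S_j$ is non-decreasing, $S_{j-1}\ge\eta T$ at these indices, and $S_r\le r^2T$.
Their $b_j$ therefore sum to at most $\ln(r^2/\eta)\le2\Lambda$.
We bound the terms of Equation~\ref{eq:FG} in turn. First,
\[
y_j\ln(\nu_j/\nu_{j-1})\le Tb_j,\qquad \nu_{j-1}-\nu_j\le2T/j .
\]
Since $\sigma_{j-1}^2\le T\nu_{j-1}$, the last term is at most
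\[
\frac{2\eta Ty_j}{\nu_{j-1}}=\eta T(j-1)(e^{b_j}-1).
\]
If $b_j\le\ln2$, the right-hand side is at most $2\eta TJb_j$.
If $b_j>\ln2$, the left-hand side is at most $2y_j\le2T\le3Tb_j$.
So these indices contribute at most $C\Lambda T(1+\eta J)$, which proves Equation~\ref{eq:early}.

\paragraph{Step 6: summing over symbols.}
A light symbol has $T\le2\kappa\Lambda$.
By Equation~\ref{eq:early}, the early indices of all light symbols contribute at most $CA\Lambda^2(\Lambda+\eta r)$.

For a heavy symbol with $J\ge1$, convexity and $\nu_J<\lambda/2$ give
\[
\frac2J\sum_{i\le J}D_i\ \ge\ \bar D_J\ \ge\ D(\nu_J\|\lambda)\ \ge\ D(\lambda/2\,\|\,\lambda)\ \ge\ \frac\lambda8\ \ge\ \frac T{16\kappa}.
\]
Hence $T(\Lambda+\eta J)\le C\sum_{i\le r}(\Lambda/i+\eta)D_i$.
By Equations~\ref{eq:early} and~\ref{eq:typical}, the early indices of all heavy symbols contribute at most $CA\Lambda^2(\Lambda^2+\eta r)$.

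Adding the late indices and $\sum_xD_1(x)\le A\Lambda$, we get
\[
\sum_xE(x)\le C\bigl(A\Lambda^4+\eta rA\Lambda^2\bigr).
\]
Substituting this and $\eta=1/(2\sqrt A)$ into Equation~\ref{eq:total} proves the lemma.
\end{proof}

\end{document}
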